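# Minimax Asynchronous Heavy-Tailed Optimization on Every Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for asynchronous training under heavy-tailed gradient noise are usually proved one protocol at a time. They leave open how much delay is tolerable and how much local updates and delay compensation can help. We answer these questions for all fixed schedules at once. A schedule is any partial order recording which stochastic gradients are available when another is requested. For every schedule, we determine the minimax gradient norm in nonconvex optimization up to factors polylogarithmic in the number of gradients. The result holds for every tail index $\alpha\in(1,2]$, with or without a Lipschitz Hessian, and against all randomized algorithms. The answer is combinatorial: an accuracy is attainable when the schedule contains an explicit ordered pattern of batches, and essentially only then. One method, multiscale delay compensation, attains the bound on every schedule. We deduce sharp delay tolerances for buffered training and the optimal time on networks with arbitrary speeds and symmetric latencies.

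## 1 Introduction

Gradient noise in large models is often heavy-tailed, and the hardware that trains them is uneven. Workers differ in speed, links differ in latency, and both change during a run. Practical systems therefore combine robust updates with asynchrony and local steps.

Sun et al. (2026) study this combination when the noise has a bounded $\alpha$-th moment. Their clipped methods reach gradient norm $O(T^{-\frac{\alpha-1}{3\alpha-2}})$ after $T$ rounds with delays up to $T^{\frac{\alpha}{2(3\alpha-2)}}$. With a Lipschitz Hessian, their delay compensation can improve a constant in the bound. These results describe particular methods under particular protocols. The underlying question remains: *given the computation and communication that a system performs, what is the best accuracy any method can reach?*

In this work, we answer that question for arbitrary dependencies between gradient computations. This includes server- and client-centric buffering, unbounded delays, hierarchical and decentralized networks, and outages. With a Lipschitz Hessian, no single batch size describes the answer. An optimal method interleaves many rough gradients with fewer accurate ones at all scales, like the marks on a ruler. We show that this interleaving is both sufficient and necessary.

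**Contributions.** (1) We characterize the minimax error on every schedule up to logarithmic factors (Theorems 1 and 2, Corollary 3). (2) We introduce multiscale delay compensation, which attains this error using only stochastic gradients, with a fresh sample for each. (3) We evaluate the characterization for buffered training and for heterogeneous networks. We also show that merely reordering a fixed collection of minibatches can change the minimax error polynomially.

## 2 Related Work

**Heavy-Tailed Optimization.** Zhang et al. (2020) identify the serial rate $T^{-\frac{\alpha-1}{3\alpha-2}}$. Cutkosky and Mehta (2021) obtain $T^{-\frac{2(\alpha-1)}{5\alpha-3}}$ under second-order smoothness. Wu and Luo (2026) determine the optimal asynchronous time when communication is free and only the gradient is Lipschitz. Their lower bound covers zero-respecting methods.

**Asynchronous Distributed Training.** Our model is the graph oracle model of Woodworth et al. (2018). For bounded variance and no Hessian assumption, nearly tight nonconvex bounds are known for intermittent communication (Woodworth, 2021), free communication (Tyurin and Richtárik, 2023), and static networks (Tyurin and Richtárik, 2024). With a Lipschitz Hessian, Yuan and Ma (2020) and Glasgow et al. (2022) give improved upper bounds for synchronous local methods, and Woodworth et al. (2021) give a convex lower bound. For one machine with exact gradients, the $\epsilon^{-7/4}$ rate of Carmon et al. (2017) is optimal up to logarithms. Zhou (2026) proves this for deterministic methods, and Zhang et al. (2026) and Zhou, Sugiyama and Suzuki (2026) for randomized ones. Appendix A gives a comparison.

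**Tools from Earlier Work.** Delay compensation is due to Zheng et al. (2017). Our outer loop follows the damped Newton method of Royer et al. (2020). The inner solver uses fractional convolution weights (Lubich, 1986), and Yarotsky (2025) uses related long-memory iterations to accelerate noisy quadratic problems. Its dyadic corrections are related to nested variance reduction (Zhou et al., 2018), and its varying accuracies to inexact Krylov methods (Gratton et al., 2018). The lower bound uses the rotated chains of Carmon et al. (2020), the rare-event oracle of Arjevani et al. (2023), saturating links as in Woodworth et al. (2021), and a chain of blocks as in Zhou (2026). What we add is a solver and a hard instance that are tight at all accuracies simultaneously, and an argument that matches them on any partial order.

**Notations.** We write $q=\alpha/(\alpha-1)\ge2$. For an integer $t\ge1$, $h_t$ is the largest power of two dividing $t$. Norms are Euclidean or operator norms. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

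## 3 Asynchronous Heavy-Tailed Optimization on General Schedules

We minimize $F:\mathbb R^d\to\mathbb R$ with $F(0)-\inf F\le\Delta$. The gradient is $L$-Lipschitz and the Hessian is $\rho$-Lipschitz, where $\rho\in(0,\infty]$. The value $\rho=\infty$ means that nothing is assumed about the Hessian. A query at $x$ draws an independent sample $\xi$ and returns $g(x,\xi)$, where
$$\mathbb E\,g(x,\xi)=\nabla F(x),\qquad \mathbb E\|g(x,\xi)-\nabla F(x)\|^\alpha\le\sigma^\alpha$$
for some $\sigma>0$ and $\alpha\in(1,2]$. All workers sample the same objective, and the noise law may depend on $x$. The proofs of Sun et al. (2026) also use only a common objective and conditional moment bounds.

**Schedules.** A *schedule* is a finite set $\mathcal S$ of $Q$ queries with a strict partial order $\prec$. An algorithm knows $\mathcal S$ and the parameters above. It chooses the point of query $v$ as a measurable function of a shared random seed and the replies to all $u\prec v$. Its output $\hat x$ may depend on all replies. In buffered training, for example, $u\prec v$ if $u$ is an earlier local step of the same job, or if the job of $u$ was aggregated before the client of $v$ pulled the model. For sets, $B\prec B'$ means that $u\prec v$ for all $u\in B$ and $v\in B'$.

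**The Ruler Pattern.** For an accuracy $\epsilon>0$, define
$$\kappa=\max\Big\{1,\frac{L}{\sqrt{\rho\epsilon}}\Big\},\qquad R=\frac{L\Delta}{\kappa\epsilon^2}=\min\Big\{\frac{L\Delta}{\epsilon^2},\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big\},\qquad n=\lceil R\sqrt\kappa\rceil,$$
$$s_t=\epsilon\max\Big\{1,\frac{\kappa^2}{h_t^4}\Big\}=\max\Big\{\epsilon,\frac{L^2}{\rho h_t^4}\Big\},\qquad b_t=\Big\lceil\Big(\frac{\sigma}{s_t}\Big)^q\Big\rceil .$$
Thus $b_t$ samples estimate a gradient to accuracy about $s_t$.

**Definition.** The schedule $\mathcal S$ *supports* $\epsilon$ if it contains sets $B_1\prec B_2\prec\dots\prec B_n$ with $|B_t|\ge b_t$ for every $t$.

**Multiscale Delay Compensation.** The method takes damped Newton steps (Algorithm 2 in Appendix B). Each step solves linear systems in a shifted and rescaled Hessian $A$, which may be indefinite. Gradients of accuracy $s$ give, by a finite difference, Hessian–vector products with error $2\sqrt{\rho s}$ per unit length. The ruler pattern therefore supplies at step $t$ a product $\mathcal A_t(w)\approx Aw$ with error proportional to $h_t^{-2}\|w\|$.

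Most of these products are too rough to apply to the iterate $v_t$. Algorithm 1 instead starts from the stale but accurate estimate made at time $t-h_t$ and extrapolates it linearly. It measures only the remainder, which has size proportional to $h_t^2$. A momentum rule of order slightly below two absorbs the resulting errors.

> **Algorithm 1: Inner solver with multiscale delay compensation**
>
> **Input:** a unit vector $r_0$, a power of two $J\ge4$, and a threshold $\Gamma$.
>
> Put $\theta=1/\log_2J$ and $\beta=2-\theta$. Define positive weights by $(1-z)^{-\beta}=\sum_j\omega_jz^j$ and $(1-z)^{-\beta/2}=\sum_j\omega'_jz^j$. Put $Z=\sum_{j<J}\omega_j$ and $v_0=v'_0=V_0=V'_0=0$.
>
> For $t=1,\dots,J$, with $t'=t-h_t$:
> 1. $v_t=\sum_{j<t}\omega_jr_{t-1-j}$ and $v'_t=v_t-v_{t-1}$.
> 2. $V'_t=V'_{t'}+\mathcal A_t(v'_t-v'_{t'})$.
> 3. $V_t=V_{t'}+h_tV'_{t'}+\mathcal A_t(v_t-v_{t'}-h_tv'_{t'})$.
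> 4. $r_t=r_0-V_t$. If $\|r_t\|>3\Gamma$, return the *direction* $u_t=\sum_{j\le t}\omega'_jr_{t-j}$.
>
> If $\|v_J\|>Z/8$, return the *direction* $v_J$. Otherwise return the *solution* $\bar v=Z^{-1}\sum_{j<J}\omega_jv_{J-1-j}$.

## 4 Convergence Analysis

All proofs are in Appendix C. For $\delta\in(0,1)$ we put $\ell=\log_2(16Q\kappa/\delta)$. The constants $c,C>0$ are absolute. The condition $R\ge1$ below means $\epsilon\le\min\{\sqrt{L\Delta},(\rho\Delta^2)^{1/3}\}$.

### 4.1 The Minimax Error on Every Schedule

**Theorem 1.** *Let $R\ge1$. If $\mathcal S$ supports $\epsilon$, then an algorithm on $\mathcal S$ achieves $\|\nabla F(\hat x)\|\le C\ell^{24}\epsilon$ with probability at least $1-\delta$, on every instance in every dimension.*

**Theorem 2.** *Let $R\ge1$. If $\mathcal S$ does not support $\epsilon$, then for all sufficiently large $d$ and every randomized algorithm on $\mathcal S$, there is an instance on which $\|\nabla F(\hat x)\|>c\,\ell^{-8}\epsilon$ with probability at least $1-\delta$.*

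The *minimax error* $\mathcal E(\mathcal S)$ is the infimum of the accuracies that can be guaranteed with probability $2/3$ in every dimension.

**Corollary 3.** *Suppose that $\mathcal S$ supports some accuracy for which $R\ge1$. Let $\epsilon^*$ be the infimum of the accuracies it supports. Then*
$$\frac{c\,\epsilon^*}{\log^8(2Q)}\le\mathcal E(\mathcal S)\le C\log^{24}(2Q)\,\epsilon^* .$$

It remains only to evaluate $\epsilon^*$, which is a scheduling problem. In the rest of this section, constants may depend on $\alpha$, and $b_*=(\sigma/\epsilon)^q$.

### 4.2 Buffered Training with Local Updates

Suppose that each of $T$ rounds aggregates $M$ jobs of $K$ sequential queries. A job aggregated in round $t$ starts from the information of round $t-\tau$, where $\tau\ge1$.

**Proposition 4.** *Let $R\ge4$. The least $T\ge\tau$ for which this schedule supports $\epsilon$ is of order*
$$\tau+R\left[\frac{b_*}{MK}+\tau\left(\frac{\sqrt\kappa}{K}+\min\Big\{\frac{b_*}{K},\Big(\frac{b_*}{K}\Big)^{\frac1{4q}},\sqrt\kappa\Big\}\right)\right].$$

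**Remark 1.** Fix all parameters except $T$ and $\tau$, with $T/\tau$ large. Up to logarithms, we obtain the following.

| Assumption | Minimax error | Largest delay that preserves the rate |
|---|---|---|
| $\rho=\infty$ | $T^{-\frac{\alpha-1}{3\alpha-2}}+(\tau/T)^{1/2}$ | $T^{\frac{\alpha}{3\alpha-2}}$ |
| $\rho<\infty$ | $T^{-\frac{2(\alpha-1)}{5\alpha-3}}+(\tau/T)^{4/7}$ | $T^{\frac{3\alpha+1}{10\alpha-6}}$ |

The first tolerance is the square of the one Sun et al. (2026) obtain for equal delays. It agrees with the threshold that Wu and Luo (2026) use without local steps. The second row shows that curvature improves both exponents in the error.

The term $(b_*/K)^{1/(4q)}$ equals $(L_K/\sqrt{\rho\epsilon})^{1/2}$, where $L_K=\sqrt{\rho\sigma}\,K^{-1/(2q)}$. When this term dominates, compensation with $K$ local gradients replaces $L$ by $L_K$ in the cost of delay, and no method does better. For $\alpha=2$, the same quantity appears in the convex lower bound of Woodworth et al. (2021).

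### 4.3 Heterogeneous Networks

Suppose that worker $i$ needs $c_i>0$ seconds per gradient and computes continuously. The latencies $\tau_{ij}$ are symmetric, vanish for $i=j$, and satisfy the triangle inequality. Here $u\prec v$ if the reply to $u$ can reach the worker of $v$ by the time $v$ starts. Define
$$\mathsf t_i(b)=\min\Big\{t:\sum_{j:\,\tau_{ij}\le t}\lfloor t/c_j\rfloor\ge b\Big\}.$$
Up to a constant, this is the time that worker $i$ needs to collect $b$ fresh gradients.

**Proposition 5.** *Let $R\ge4$. The least running time after which this schedule supports $\epsilon$ is, within a factor $O(\log 2\kappa)$,*
$$R\cdot\min_i\ \max_{1\le m\le\sqrt\kappa}\ m\,\mathsf t_i\big(\lceil b_*m^{-4q}\rceil\big).$$

**Remark 2.** For $\rho=\infty$ and $\alpha=2$, this recovers the complexity of Tyurin and Richtárik (2024) up to logarithms, now against all randomized methods. For finite $\rho$, any intermediate scale $m$ can be the bottleneck, such as one tier of a hierarchical cluster.

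### 4.4 The Order of the Batches Matters

The total work, the depth, and even the full list of batch sizes do not determine the minimax error.

**Proposition 6.** *Let $L=\rho=\Delta=\sigma=1$ and let $\epsilon$ be small. Let $\mathcal S$ consist of $n$ consecutive parallel minibatches of sizes $b_1,\dots,b_n$. Let $\mathcal S'$ consist of the same minibatches sorted by size. Then $\mathcal E(\mathcal S)=\tilde O(\epsilon)$, while $\mathcal E(\mathcal S')=\tilde\Omega(\epsilon^{8/9})$.*

## 5 Conclusion & Discussions

Up to logarithms, one pattern of batches determines the minimax error of asynchronous nonconvex optimization under heavy-tailed noise. Delays, buffers, local steps and topology matter only through whether that pattern fits.

The result has limits. We have not optimized the logarithmic factors or tested the method empirically. The schedule is known in advance and does not depend on the noise, and message sizes are not charged. The lower bound uses high dimension and noise that depends on the query point. Workers with different objectives are not covered.

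# Supplementary Materials

## A Convergence Result Comparison

All rows concern nonconvex objectives.

| Work | Noise | Lipschitz Hessian | Schedules | Matching lower bound (up to logarithms) |
|---|---|---|---|---|
| Glasgow et al. (2022) | finite variance or stronger | yes | synchronous local steps | none |
| Tyurin and Richtárik (2024) | $\alpha=2$ | no | static networks | zero-respecting methods |
| Wu and Luo (2026) | heavy-tailed | no | free communication | zero-respecting methods |
| Sun et al. (2026) | heavy-tailed | optional | buffered local steps | exponent of $T$ when $\rho=\infty$ |
| Zhang et al. (2026) | none | yes | serial | randomized methods |
| **This paper** | heavy-tailed | optional | **all** | **randomized methods, on each schedule** |

## B Pseudocode of the Outer Loop

> **Algorithm 2: Damped Newton steps**
>
> **Input:** a shift $\mu$ and the step length $\eta=\mu/\rho$. Start at $x=0$.
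> 1. Estimate $g\approx\nabla F(x)$. Let $A=(\nabla^2F(x)+2\mu I)/(2L)$, accessed only through the products $\mathcal A_t$. Set $y=0$.
> 2. Compute $\hat e=-g-2L\,\mathcal A_J(y)$. If $\|\hat e\|\le\frac\mu2\max\{\|y\|,\eta\}$, go to line 4.
> 3. Run Algorithm 1 with $r_0=\hat e/\|\hat e\|$. If it returns a solution $\bar v$, set $y\leftarrow y+\|\hat e\|\bar v/(2L)$ and go to line 2. If it returns a direction $w$, go to line 5.
> 4. If $\|y\|\le\eta$, output $x+y$ and stop. Otherwise set $w=y$.
> 5. Normalize $w$ and choose its sign so that $\langle g,w\rangle\le0$. Set $x\leftarrow x+\eta w$ and go to line 1.

## C Complete Proofs

Throughout, $k=\lceil8\ell\rceil$ and $\nu=48\sqrt k$, and $P$ is the least power of two with $P\ge\sqrt\kappa$. The sequences $s_t$ and $b_t$ have period $P$, and $n\le\lceil R\rceil P$.

### C.1 Gradient Estimation

The first lemma is the standard median argument of Nemirovski and Yudin (1983).

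**Lemma 1.** *From $b\ge2k$ queries one can estimate $\nabla F$ at two prescribed points so that, with probability at least $1-\delta/Q$, both errors are at most $\nu\sigma b^{-1/q}$.*

*Proof.* For each point, form $k$ groups of $m=\lfloor b/2k\rfloor\ge b/4k$ samples. By symmetrization, the noise vectors $e_i$ in a group satisfy
$$\mathbb E\Big\|\sum_i e_i\Big\|\le2\,\mathbb E\Big(\sum_i\|e_i\|^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_i\|e_i\|^\alpha\Big)^{1/\alpha}\le2\sigma m^{1/\alpha}.$$
So each group mean is within $r=8\sigma m^{-1/q}$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, more than half of the means are that close, except with probability $e^{-k/8}\le\delta/(2Q)$.

Return the group mean around which the smallest ball contains more than half of the means. That ball has radius at most $2r$ and contains an accurate mean. The error is therefore at most $3r\le\nu\sigma b^{-1/q}$, using $q\ge2$. ∎

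### C.2 The Inner Solver

The next lemma shows that a large residual certifies negative curvature. It needs only a bound on the size of the errors.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that the following holds for $\Gamma\ge C_0(\log_2J)^4$. Let $A$ be symmetric with $\|A\|\le1$, and let $t\le J$. Given any vectors $r_0,\dots,r_t$, define $v_s$ and $u_s$ by the sums in Algorithm 1. If $\|r_s+Av_s\|\le B$ for all $s\le t$, then*
$$u_t^\top Au_t+\tfrac12\|r_t\|^2\le\Gamma^2B^2.$$

*Proof.* Identify sequences with formal power series, and put $p(z)=(1-z)^{\beta/2}$ and $e=r+Av$. Then $u=r/p$ and $v=zr/p^2$. Along an eigenvector of $A$ with eigenvalue $a$,
$$r=\frac{p^2}{D}\,e,\qquad u=\frac pD\,e,\qquad\text{where } D=p^2+az=p^2(1+aW),\quad W=\frac{z}{(1-z)^\beta}.$$
For $a=0$ we have $r=e$. Assume now that $a\ne0$.

*Zeros of $D$.* Let $0<|z|\le1$ with $\phi=\arg z\in(0,\pi)$, and put $\phi'=-\arg(1-z)$. The triangle with vertices $0,1,z$ has angles $\phi$, $\phi'$ and $\pi-\phi-\phi'$. Since $|z|\le1$, we have $\phi+2\phi'\le\pi$, with equality when $|z|=1$. Thus $\arg W=\phi+\beta\phi'\in(0,\pi)$. By conjugation, $W$ is nonreal at every nonreal point of the closed disc.

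On $[-1,1)$, the function $W$ has positive derivative and increases from $-2^{-\beta}$ to $\infty$. Also $D(1)=a\neq0$. Hence $D$ has no zero in the closed disc if $a>0$. If $a<0$, it has exactly one zero $z_0$ there. This zero is simple and lies in $(0,1)$, and $p(z_0)^2=|a|z_0\le|a|$.

*Size of $D$ on the circle.* We claim that
$$|D|\ge\tfrac\theta4\,(|p|^2+|a|)\qquad\text{for }|z|=1.\tag{1}$$
By symmetry and continuity, it suffices to show $|1+aW|\ge\frac\theta4(1+|aW|)$ at $z=e^{i\phi}$ with $0<\phi<\pi$. There $\arg W=\pi-\theta(\pi-\phi)/2$, and $\theta\le1/2$.

- If $a<0$, then $\operatorname{Re}(aW)\ge0$, so $|1+aW|\ge(1+|aW|)/\sqrt2$.
- If $a>0$ and $\phi\le\pi/2$, then $aW$ makes an angle of at least $\theta\pi/4$ with the negative axis. So $|1+aW|\ge\sin(\theta\pi/8)(1+|aW|)$.
- If $a>0$ and $\phi\ge\pi/2$, then $|aW|\le2^{-3/4}<0.6$, so $|1+aW|\ge(1+|aW|)/4$.

This proves (1).

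*Bounded filters.* Consider $Y=p\,(c_1p+c_2)/D$. For $a>0$, take $(c_1,c_2)=(1,0)$ or $(0,\sqrt a)$. For $a<0$, take $(c_1,c_2)=(1,-p(z_0))$, which cancels the zero of $D$. In all cases $Y$ is analytic in the open disc. Since $(1-z)p'=-\beta p/2$, the function $(1-z)Y'$ extends continuously to the closed disc.

Write $X$ for the numerator of $Y$, and put $E=|p|^2+|a|$. On the circle,
$$|X|\le\tfrac32E,\qquad|(1-z)X'|\le\tfrac52E,\qquad|(1-z)D'|\le2E.$$
By (1) and the maximum principle, $|Y'(z)|\le53\,\theta^{-2}/|1-z|$ in the disc. Cauchy's formula for $Y'$ on $|z|=j/(j+1)$ now bounds the Taylor coefficients of $Y$:
$$|Y_j|=O\big(\theta^{-2}j^{-1}\log(j+1)\big)\quad(j\ge1),\qquad |Y_0|\le2.$$
These bounds are uniform in $a$, so $\sum_{j\le J}\sup_a|Y_j|=O(\theta^{-4})$.

*Conclusion.* Define vectors $y,y'$ in an eigenbasis of $A$. On components with $a\ge0$, set $y=r_t$ and $y'=\sqrt a\,u_t$. On components with $a<0$, set $y=r_t-p(z_0)u_t$ and $y'=0$. Each vector has the form $\sum_{j\le t}\mathbf Y_je_{t-j}$, where the diagonal matrices $\mathbf Y_j$ have norms summing to $O(\theta^{-4})$. Thus $\|y\|^2+\|y'\|^2\le\Gamma^2B^2$ if $C_0$ is large enough.

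On every component, $au_t^2+r_t^2/2\le y^2+y'^2$. This is immediate for $a\ge0$. For $a<0$ it follows from $r_t^2\le2y^2+2|a|u_t^2$. Summing over components proves the lemma. ∎

**Lemma 3.** *Let $A$ and $\Gamma$ be as in Lemma 2. Suppose that all products used satisfy*
$$\|\mathcal A_t(w)-Aw\|\le\gamma h_t^{-2}\|w\|,\qquad\gamma\le\frac1{96\,\Gamma\log_2J}.\tag{2}$$
*Then Algorithm 1 returns either a solution with $\|r_0-A\bar v\|\le1/4$, or a direction $w\ne0$ with $w^\top Aw\le160\,\Gamma J^{-2}\|w\|^2$.*

*Proof.* Suppose that step $t$ is reached, so that $\|r_s\|\le3\Gamma$ for $s<t$. We have $(1-z)^2v=z(1-z)^\theta r$, and the absolute values of the coefficients of $(1-z)^\theta$ sum to $2$. Hence $\|v'_s-v'_{s-1}\|\le6\Gamma$ for $1\le s\le t$. It follows that
$$\|v'_t-v'_{t'}\|\le6\Gamma h_t,\qquad\|v_t-v_{t'}-h_tv'_{t'}\|\le6\Gamma h_t^2.$$

Either $t'=0$ or $h_{t'}\ge2h_t$. Induction therefore gives $\|V'_t-Av'_t\|\le12\gamma\Gamma/h_t$, and then
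$$\|V_t-Av_t\|\le\|V_{t'}-Av_{t'}\|+12\gamma\Gamma.$$
Passing from $t$ to $t'$ deletes one nonzero binary digit, so
$$\|V_t-Av_t\|\le12\gamma\Gamma\log_2J\le\tfrac18.\tag{3}$$
In particular, $\|r_s+Av_s\|\le9/8$ for all $s\le t$.

If $\|r_t\|>3\Gamma$, Lemma 2 gives $u_t^\top Au_t<0$, as required. Otherwise the loop finishes. By concavity of $x\mapsto x^{\beta/2}$, and since $J^\theta=2$,
$$Z=\prod_{i=1}^{J-1}\Big(1+\frac\beta i\Big)\ge\prod_{i=1}^{J-1}\Big(1+\frac2i\Big)^{\beta/2}\ge\Big(\frac{J^2}2\Big)^{\beta/2}\ge\frac{J^2}4.$$
If $\|v_J\|>Z/8$, then $\|Av_J\|\le3\Gamma+9/8\le160\,\Gamma J^{-2}\|v_J\|$, which gives the claim. If $\|v_J\|\le Z/8$, then by (3) the vector $r_0-A\bar v$ is within $1/8$ of $Z^{-1}\sum_{j<J}\omega_jr_{J-1-j}=v_J/Z$. Its norm is therefore at most $1/4$. ∎

### C.3 Proof of Theorem 1

Fix sets $B_1\prec\dots\prec B_n$ as in the definition. They are disjoint and nonempty, so $n\le Q$. Since $R\ge1$, we have $L\Delta/\epsilon^2=R\kappa\le Q^2$.

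We merge consecutive sets into *groups* and apply Lemma 1 in each group. Every query sees the replies of all earlier groups, so the two points of a group may be chosen adaptively. With probability at least $1-\delta$, all estimates obey Lemma 1. We work on this event. Outside it, the algorithm may return $0$ if it runs out of groups.

Put $\Gamma=C_0\ell^4$. Let $G$ be the least power of two with $G\ge2k$ and $G^2\ge96\sqrt\nu\,\Gamma\ell$. Then $G=O(\ell^3)$.

**Case 1: $\sqrt\kappa<30\ell G\sqrt{640\Gamma}$.** This case includes $\rho=\infty$, and here $\sqrt\kappa=O(\ell^6)$. Use groups of $G'=\max\{2k,P\}$ sets. Each group contains a set of size at least $(\sigma/\epsilon)^q$, so it gives a gradient estimate $g$ with error at most $\nu\epsilon$. By smoothness,
$$F(x-g/L)\le F(x)-\frac{\|\nabla F(x)\|^2-\nu^2\epsilon^2}{2L}.$$
Take $n'=\lfloor n/G'\rfloor$ such steps and return the queried iterate whose estimate has the smallest norm. If $n'=0$, return $0$, where $\|\nabla F(0)\|\le\sqrt{2L\Delta}$. In both cases the gradient norm is at most
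$$\sqrt{2L\Delta/\max\{1,n'\}}+3\nu\epsilon\le\Big(2\sqrt{G'\sqrt\kappa}+3\nu\Big)\epsilon=O(\ell^6)\,\epsilon.$$

**Case 2: $\sqrt\kappa\ge30\ell G\sqrt{640\Gamma}$.** Now $L^2/\rho=\epsilon\kappa^2$. Let $J$ be the largest power of two with $15\ell GJ\le\sqrt\kappa$. Then $J^2\ge640\Gamma$ and $\log_2J\le\ell$. Put
$$\mu=\frac{320\,\Gamma L}{J^2}\le\frac L2,\qquad\eta=\frac\mu\rho,\qquad\bar\epsilon=\mu\eta=(320\,\Gamma)^2\frac{\kappa^2}{J^4}\,\epsilon.$$
Thus $\epsilon\le\bar\epsilon\le O(\ell^{24})\epsilon$. We run Algorithm 2 and write $H=\nabla^2F(x)$. Note that $\|A\|\le1$.

*Implementing the products.* Use groups of $G$ sets, and divide the groups into consecutive *epochs* of $J$ groups. The $t$-th group of an epoch contains a set whose index is divisible by $Gh_t$, and $Gh_t\le\sqrt\kappa$. Its two gradient estimates therefore have error at most
$$\zeta_t=\frac{\nu L^2}{\rho\,G^4h_t^4}.$$
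Each execution of line 1, 2 or 3 of Algorithm 2 receives a new epoch. Lines 1 and 2 use only its last group. In particular, $\|g-\nabla F(x)\|\le\zeta_J\le\bar\epsilon/12$.

For a unit vector $w$, put $\lambda=2\sqrt{\zeta_t/\rho}$, and let $g'$ be the estimate of $\nabla F(x+\lambda w)$ from group $t$. Since $\zeta_J\le\zeta_t$,
$$\Big\|\frac{g'-g}\lambda-Hw\Big\|\le\frac{\rho\lambda}2+\frac{2\zeta_t}\lambda=2\sqrt{\rho\zeta_t}.$$
Define $\mathcal A_t(w)=\big((g'-g)/\lambda+2\mu w\big)/(2L)$, and extend it to other vectors by scaling. Then (2) holds with $\gamma=\sqrt\nu/G^2$. Each step of Algorithm 1 needs two products, which one group supplies.

*One Newton step.* Assume inductively that $F(x)\le F(0)$. Then $\|g\|\le\sqrt{2L\Delta}+\bar\epsilon/12\le2Q\bar\epsilon$. Let $e=-g-(H+2\mu I)y$ be the true residual. In line 2,
$$\|e-\hat e\|\le2L\gamma J^{-2}\|y\|\le\mu\|y\|/100.$$
If the test in line 2 fails, then $\|e-\hat e\|\le\|\hat e\|/50$ and $\|e\|\ge0.49\,\bar\epsilon$. If line 3 then returns a solution, the new residual has norm at most $\|e-\hat e\|+\|\hat e\|/4\le\|e\|/2$. Hence line 3 runs at most $\log_2Q+4\le\ell$ times, and the Newton step uses at most $2\ell+2\le3\ell$ epochs.

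If the test succeeds, then $\|e\|\le\mu\max\{\|y\|,\eta\}$. If also $\|y\|\le\eta$, the output satisfies
$$\|\nabla F(x+y)\|\le\frac{\bar\epsilon}{12}+\|e\|+2\mu\eta+\frac{\rho\eta^2}2\le4\bar\epsilon.$$

In the remaining cases line 5 is reached. We claim that the unit vector $w$ satisfies
$$w^\top Hw\le-\mu+|\langle g,w\rangle|/\eta.\tag{4}$$
For a direction from Algorithm 1, Lemma 3 and the choice of $\mu$ give $w^\top Hw\le-\mu$. For $\|y\|>\eta$, we have $\langle g,y\rangle+y^\top Hy=-\langle e,y\rangle-2\mu\|y\|^2\le-\mu\|y\|^2$, which also gives (4).

Taylor's theorem, (4) and $\mu\eta^2=\rho\eta^3=\eta\bar\epsilon$ now yield
$$F(x+\eta w)-F(x)\le-\eta|\langle g,w\rangle|+\frac{\eta\bar\epsilon}{12}+\frac{\eta^2}2w^\top Hw+\frac{\rho\eta^3}6\le-\frac{\eta\bar\epsilon}4.$$

*Counting.* Since $\eta\bar\epsilon=\bar\epsilon^{3/2}/\sqrt\rho\ge\Delta/R$, there are at most $1+4R\le5R$ Newton steps. They use at most $5R\cdot3\ell\cdot JG\le R\sqrt\kappa\le n$ sets. The algorithm therefore stops within the schedule, with gradient norm at most $4\bar\epsilon$. ∎

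### C.4 The Hard Instance

We build a chain of $\lceil R\rceil$ blocks. Each block has vertices $0,\dots,I$, where $I=kP$. Link $j\in\{1,\dots,I\}$ joins vertices $j-1$ and $j$ and has *type* $t(j)=\lceil j/k\rceil$. So each term of one period of the ruler pattern is repeated $k$ times. Define link lengths
$$\lambda_j=\frac{h_{t(j)}}{PE},\qquad E=k\big(1+\tfrac12\log_2P\big)=O(\ell^2).$$
These lengths sum to $1$. Define masses $m_0=m_I=1$ and $m_j=\lambda_j+\lambda_{j+1}$ for $0<j<I$. Their sum $\bar m$ lies in $[2,4]$, and both ends of link $j$ have mass at least $\lambda_j$.

The variables $z^i_j$ are ordered by block $i$ and then by vertex $j$. There are $D=\lceil R\rceil(I+1)$ of them. Put $y^i_j=z^i_j/\sqrt{m_j}$ and $y^0_I=1$. Let $\Phi=2+\arctan$. Let $\Psi$ be a fixed smooth function with $\Psi=0$ on $(-\infty,0]$, $\Psi=1$ on $[1,\infty)$, and $0\le\Psi'\le2$. Define
$$f(z)=\sum_{i=1}^{\lceil R\rceil}\Big[6000\sum_{j=1}^I\lambda_j^{-6}\log\cosh\big(\lambda_j^{5/2}(y^i_j-y^i_{j-1})\big)-100\,\Psi(y^{i-1}_I)\,\Phi(y^i_0)\Big].$$

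**Lemma 4.** *The function $f$ has the following properties.*

*(a) $f(0)-\inf f\le800R$, $\nabla f$ is bounded, $\|\nabla^2f\|=O(\kappa E^2)$, and $\|\nabla^3f\|=O(1)$.*

*(b) If $z$ is supported on its first $a$ coordinates, then $\nabla f(z)$ is supported on the first $a+1$. If coordinate $a+1$ is vertex $j\ge1$ of a block, then $|\partial_{a+1}f(z)|\le6000\lambda_j^{-4}$.*

*(c) If $\|\nabla f(z)+z\|\le1$, then the last coordinate of $z$ is at least $1$.*

*Proof.* (a) We have $f(0)\le0$ and $f\ge-400\lceil R\rceil$, and every term has bounded gradient. The term of link $j$ is a scalar function of the linear form $y_j-y_{j-1}$, whose squared norm in $z$ is at most $2/\lambda_j$. That scalar function has second derivative $O(\lambda_j^{-1})$ and third derivative $O(\lambda_j^{3/2})$. In $z$, these derivatives are $O(\lambda_j^{-2})=O(\kappa E^2)$ and $O(1)$. The coupling terms have derivatives $O(1)$. Each coordinate appears in at most two terms, so the same bounds hold for the sum.

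(b) The support claim follows from $\tanh0=\Psi(0)=\Psi'(0)=0$. Only link $j$ contributes to the stated derivative, and it contributes at most $6000\lambda_j^{-7/2}m_j^{-1/2}$.

(c) We prove $y^i_I\ge1$ by induction on $i$. Assume $y^{i-1}_I\ge1$ and drop the index $i$. Put
$$\phi_j=6000\lambda_j^{-7/2}\tanh\big(\lambda_j^{5/2}(y_j-y_{j-1})\big),\qquad\phi_0=\phi_{I+1}=0.$$
Let $e$ be the restriction of $\nabla f(z)+z$ to this block, so that $\|e\|\le1$. Then
$$\phi_j-\phi_{j+1}+m_jy_j=a_j+\sqrt{m_j}\,e_j\qquad(0\le j\le I),\tag{5}$$
where $a_0=100/(1+y_0^2)$, $0\le a_I\le800$, and all other $a_j$ vanish.

Multiply (5) by $y_j$ and sum. Since $\sum_j\phi_j(y_j-y_{j-1})\ge0$, we get $\|z^i\|\le901$. By Cauchy–Schwarz, $\sum_jm_j|y_j|\le1802$ and $\sum_j\sqrt{m_j}|e_j|\le2$. Summing (5) over an initial segment then gives $|\phi_j|\le3000$. As $\operatorname{artanh}x\le2x$ on $[0,\frac12]$, it follows that $|y_j-y_{j-1}|\le\lambda_j$. Hence $|y_j-y_0|\le1$ throughout the block.

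Summing all of (5) gives $\bar m(y_0+1)\ge a_0-2$, so $y_0\ge-2$. If $y_0\le2$, then $a_0\ge20$, and the same inequality gives $12\ge18$. Thus $y_0>2$ and $y_I\ge1$. ∎

### C.5 Proof of Theorem 2

**Rotation and scaling.** Let $U\in\mathbb R^{d\times D}$ have uniformly random orthonormal columns $u_1,\dots,u_D$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put $\chi(x)=\varphi(\|x\|^2/\varrho^2)\,x$. Then $\|\chi\|\le2\varrho$, and for $j\le3$ the $j$-th derivative of $\chi$ has norm $O(\varrho^{1-j})$, uniformly in $d$. Define
$$\hat F(x)=f(U^\top\chi(x))+\tfrac12\|x\|^2.$$
Take $\varrho$ sufficiently large, independently of $d$. The chain rule and Lemma 4(a) then give $\|\nabla^2\hat F\|=O(\kappa E^2)$ and $\|\nabla^3\hat F\|=O(1)$. Since $\nabla f$ is bounded, we also have $\|\nabla\hat F(x)\|>1$ for $\|x\|\ge\varrho$. For $\|x\|<\varrho$, we have $U^\top\nabla\hat F(x)=\nabla f(z)+z$ with $z=U^\top x$. By Lemma 4(c),
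$$\|\nabla\hat F(x)\|\le1\quad\Longrightarrow\quad\langle u_D,\chi(x)\rangle\ge1.\tag{6}$$

Let $\underline\epsilon=c_0\epsilon/E^4$ for a small absolute constant $c_0$, and let $\eta=\epsilon\kappa/L$. Our objective is $F(x)=\underline\epsilon\,\eta\,\hat F(x/\eta)$. Its gap is at most $800c_0\Delta$, and its smoothness constant is $O(c_0)L$. Its Hessian has Lipschitz constant $O(c_0)L^2/(\epsilon\kappa^2)\le O(c_0)\rho$. So $F$ is admissible for small $c_0$. From now on we express points in the coordinates of $\hat F$.

**The oracle.** Put $p^{(t)}=\min\{1,(s_t/\sigma)^q\}$. Give coordinate $a$ the probability $p_a=p^{(t(j))}$ if it is vertex $j\ge1$ of a block, and $p_a=1$ otherwise. Put $p_*=\delta/(3Q)$, and let $\zeta\in(0,1)$ be chosen below.

At a point $x$, let $z=U^\top\chi(x)$. Let $a$ be the last index with $|z_a|>\zeta$, or $0$ if there is none. Let $\bar z$ be $z$ with all coordinates after $a$ set to zero. By Lemma 4(b), $\nabla f(\bar z)=g_{\rm old}+g_{\rm new}$, where $g_{\rm old}$ is supported on the first $a$ coordinates and $g_{\rm new}$ on coordinate $a+1$. The second term is absent if $a=D$. Put $g_{\rm rest}=\nabla f(z)-\nabla f(\bar z)$. With $\xi$ uniform on $[0,1]$, the oracle returns
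$$\underline\epsilon\left(x+\nabla\chi(x)^\top U\Big[g_{\rm old}+\frac{\mathbf 1\{\xi\le p_{a+1}\}}{p_{a+1}}\,g_{\rm new}+\frac{\mathbf 1\{\xi\le p_*\}}{p_*}\,g_{\rm rest}\Big]\right).$$
This is unbiased. To bound the noise, note that $\mathbf 1\{\xi\le p\}/p-1$ has $L_\alpha$ norm at most $2p^{-1/q}$ and vanishes when $p=1$. For a link of type $t$, Lemma 4(b) gives
$$\underline\epsilon\,\|\nabla\chi\|\,\|g_{\rm new}\|\le O(c_0)\,\epsilon\kappa^2/h_t^4\le s_t/4.$$
So $g_{\rm new}$ contributes at most $\sigma/2$ to the $L_\alpha$ norm of the noise. Next, $\|g_{\rm rest}\|=O(\kappa E^2\sqrt D\,\zeta)$. We choose $\zeta$, independently of $d$, so that this term also contributes at most $\sigma/2$. The oracle is then admissible.

**Progress requires a chain of rare events.** With probability at least $1-\delta/3$, all samples satisfy $\xi_v>p_*$. Fix such samples, and fix the seed of the algorithm. Define recursively
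$$\pi^-(v)=\max_{w\prec v}\pi(w),\qquad\pi(v)=\pi^-(v)+\mathbf 1\big\{\pi^-(v)<D\text{ and }\xi_v\le p_{\pi^-(v)+1}\big\},$$
where an empty maximum is $0$. These numbers do not depend on $U$. Treat the output as one more query point, which follows all of $\mathcal S$.

Consider a simulated run in which the oracle, at query $v$, first sets the coordinates of $z$ after $\pi^-(v)$ to zero. By induction along $\prec$, the simulated point $\tilde x_v$ depends only on $u_1,\dots,u_{\pi^-(v)}$, and its reply depends only on $u_1,\dots,u_{\pi(v)}$. Given $u_1,\dots,u_{\pi^-(v)}$, each later column is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality,
$$\Pr\big(|\langle u_i,\chi(\tilde x_v)\rangle|>\zeta\big)\le\frac{4\varrho^2}{\zeta^2(d-D)}\qquad\text{for }i>\pi^-(v).$$
For large $d$, none of these at most $(Q+1)D$ events occurs, except with probability $\delta/3$. In that case the truncation changes neither $a$ nor $\bar z$, so the true and simulated runs coincide by induction.

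By (6), an output with $\|\nabla F(\hat x)\|\le\underline\epsilon$ then requires $\max_v\pi(v)=D$. Choose a minimal query $v_D$ with $\pi(v_D)=D$, then a minimal predecessor $v_{D-1}$ with $\pi(v_{D-1})=D-1$, and so on. This gives
$$v_1\prec v_2\prec\dots\prec v_D\qquad\text{with }\xi_{v_a}\le p_a\text{ for all }a.\tag{7}$$

**Such a chain forces the ruler pattern.** Write $[v,v']=\{w:v\preceq w\preceq v'\}$. If this interval has fewer than $b_t$ elements, then $|[v,v']|\,p^{(t)}\le1$. The probability that it contains $k$ queries with $\xi_w\le p^{(t)}$ is then at most $1/k!$. There are at most $Q^2$ intervals and $P\le2\kappa$ types, and $2\kappa Q^2/k!\le\delta/3$. So, except with probability $\delta/3$,
$$\text{every interval containing }k\text{ queries with }\xi_w\le p^{(t)}\text{ has at least }b_t\text{ elements.}\tag{8}$$

Suppose that both (7) and (8) hold. In block $i$, the $k$ links of type $t$ correspond to $k$ consecutive queries in (7). Let $B_{(i-1)P+t}$ be the interval from the first of them to the last. By (8) and periodicity, it has at least $b_{(i-1)P+t}$ elements. By transitivity, $B_1\prec B_2\prec\dots\prec B_{\lceil R\rceil P}$. Since $\lceil R\rceil P\ge n$, the schedule supports $\epsilon$, contrary to our assumption.

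Therefore $\|\nabla F(\hat x)\|>\underline\epsilon\ge c\,\ell^{-8}\epsilon$ with probability at least $1-\delta$. By averaging, this holds for some fixed $U$. ∎

### C.6 Proofs of the Consequences

**Proof of Corollary 3.** The quantities $R$, $n$ and $b_t$ are nonincreasing in $\epsilon$. Support requires $n\le Q$, so $\epsilon^*>0$. Choose a supported $\epsilon\le2\epsilon^*$ with $R\ge1$. Then $\kappa\le Q^2$ at this accuracy, and $\kappa\le2Q^2$ at $\epsilon^*/2$. Apply Theorem 1 at $\epsilon$ and Theorem 2 at $\epsilon^*/2$, both with $\delta=1/3$. ∎

For the remaining proofs, assign index $t$ to the *class* $m=P/\min\{h_t,P\}\in\{1,2,4,\dots,P\}$. If $R\ge4$, then $n\ge RP/2\ge2P$, and
$$\text{class }m\text{ has }\Theta(Rm)\text{ indices }t\le n,\text{ each with }b_t=\Theta(1+b_*m^{-4q}).\tag{9}$$

**Proof of Proposition 4.** We first show that the least $T$ is of order
$$\tau+\sum_{t\le n}\Big(\frac{b_t}{MK}+\tau\min\Big\{1,\frac{b_t}K\Big\}\Big).\tag{10}$$
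Divide the rounds into windows of length $\tau$. Queries from different jobs in the same window are incomparable.

For the lower bound, counting queries gives $MKT\ge\sum_tb_t$. Now consider the sets $B_t$ that meet a given window. All but the first and last lie inside it. These inner sets all follow one query in the window, so they lie in a single job and have total size at most $K$. Hence $\sum_t\min\{1,b_t/K\}\le3\lceil T/\tau\rceil$.

For the upper bound, use every second window, so that each used window precedes the next. Give each set with $b_t>K/2$ its own $\lceil b_t/(MK\tau)\rceil$ windows. Pack each run of smaller sets greedily into one job per window. Every such job except the last of its run is at least half full. This proves (10).

By (9), $\sum_tb_t=\Theta(R(\sqrt\kappa+b_*))$, and
$$\sum_t\min\Big\{1,\frac{b_t}K\Big\}=\Theta(R)\Big(\frac{\sqrt\kappa}K+\sum_m m\min\Big\{1,\frac{b_*}{Km^{4q}}\Big\}\Big).$$
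The terms of the last sum grow geometrically up to $m\approx(b_*/K)^{1/(4q)}$ and then decay geometrically. That sum is therefore of order $\min\{b_*/K,(b_*/K)^{1/(4q)},\sqrt\kappa\}$. Substituting into (10) proves the claim. ∎

**Proof of Proposition 5.** Put $\Lambda=\min_i\max_m m\,\mathsf t_i(b_{P/m})$, where $m$ ranges over the classes. For integers $a\ge1$ we have $\mathsf t_i(ab)\le a\,\mathsf t_i(b)$. Together with (9), this shows that the stated expression is $\Theta(R\Lambda)$.

For the upper bound, let the minimizing worker $i$ collect the sets one after another. A set of size $b$ takes at most $4\,\mathsf t_i(b)$ seconds. This covers sending the request, waiting for running queries to finish, computing, and replying. By (9), the total time is $O(R\Lambda\log2\kappa)$.

For the lower bound, take any query $v\in B_t$ with $t\le n-P$, and let $i$ be its worker. Choose $m$ with $m\,\mathsf t_i(b_{P/m})\ge\Lambda$, and put $h=P/m$. Some $t'\in(t,t+h]$ is divisible by $h$, so $|B_{t'}|\ge b_h$. Suppose that the last query of $B_{t'}$ to finish does so $s$ seconds after $v$. Then $B_{t'}$ uses only workers $j$ with $\tau_{ij}\le s$, and at most $\lfloor s/c_j\rfloor$ queries on each. Hence $s\ge\mathsf t_i(b_h)\ge h\Lambda/P$.

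Start in $B_1$ and repeat this argument from each such last query. Every move advances at most $h$ indices and takes at least $h\Lambda/P$ seconds. The total time is at least $(n-P)\Lambda/P\ge R\Lambda/4$. ∎

**Proof of Proposition 6.** The first claim is Theorem 1. The schedule $\mathcal S'$ has $O(\log(1/\epsilon))$ consecutive phases, one for each class. By (9), phase $m$ has depth $O(m\epsilon^{-3/2})$ and contains $O(m^{1-4q}\epsilon^{-3/2-q})$ queries. So in every phase,
$$(\text{depth})^{4q-1}\cdot(\text{number of queries})=O(\epsilon^{-7q}).$$

Suppose that $\mathcal S'$ supports some $\epsilon'\le\epsilon^{8/9}$. At most one set of the pattern straddles each phase boundary. Some phase therefore contains $\tilde\Omega(\epsilon'^{-7/4})$ consecutive sets, whose total size is $\tilde\Omega(\epsilon'^{-3/2-q})$. For that phase, the product above is $\tilde\Omega(\epsilon'^{-(8q-1/4)})$. Since $7q/(8q-\frac14)\le\frac89$ for $q\ge2$, we get $\epsilon'=\tilde\Omega(\epsilon^{8/9})$. Theorem 2 completes the proof. ∎
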